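# A SHORT PROOF OF FENCHEL DUALITY UNDER QUASI-RELATIVE INTERIOR CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Boţ, Csetnek, and Wanka on strong Fenchel duality for two proper convex functions on a separated locally convex space. The proof uses only the definition of the quasi-relative interior and one separation of a point from a closed convex cone. It needs neither a dual description of the quasi-relative interior nor a discussion of the sign of a multiplier. Of the three regularity hypotheses of the theorem, it uses only the two that concern the quasi-relative interior. Under the analogous two hypotheses, the same argument covers composition with a continuous linear operator and Lagrange duality for convexlike problems with cone constraints.

**Key words.** convex programming, Fenchel duality, Lagrange duality, quasi-relative interior

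**AMS subject classifications.** 90C25, 46A20, 49N15

## 1. Introduction

Strong duality holds for a convex program when the primal and dual values agree and the dual value is attained. The classical sufficient conditions require some set to have interior points, which often fails in infinite dimensions. The quasi-relative interior of Borwein and Lewis [1] is a substitute that is nonempty in many such cases, for instance for the positive cone of $l^p$, $1\le p<\infty$.

Boţ, Csetnek, and Wanka [3] used this notion to obtain regularity conditions for Fenchel duality. Let $f,g$ be proper convex functions on a separated locally convex space such that $v=\inf(f+g)$ is finite, and put

$$B_F=\operatorname{dom}(f)-\operatorname{dom}(g),\qquad E_F=\operatorname{epi}(f)-\widehat{\operatorname{epi}}(g-v).$$

(The notation is recalled in section 2.) Their main result, [3, Theorem 3.5], asserts strong duality under the hypotheses

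- (a) $0\in\operatorname{qi}(B_F-B_F)$;
- (b) $0\in\operatorname{qri}B_F$;
- (c) $(0,0)\notin\operatorname{qri}\operatorname{co}(E_F\cup\{(0,0)\})$.

The proof in [3] finds a point of $\operatorname{qri}E_F$ by a normal cone computation and applies a separation theorem of Cammaroto and Di Bella [4]. It then shows that the separating hyperplane has the right orientation and is not vertical.

Boţ and Csetnek [2, Theorem 10] gave a shorter proof in the setting of perturbation functions. They merge (a) and (b) into $0\in\operatorname{qi}B_F$ and obtain a nonzero supporting functional from the normal cone characterization of the quasi-relative interior. They then exclude the wrong sign of its last coordinate by a limit argument, and the value zero by a density argument.

One can also use the characterization of the quasi-relative interior by proper separation (see [9, (8)] and [5, Proposition 2.8]). Zălinescu [10] takes this point of view and relates conditions like (c) to subdifferentiability. This route avoids (a), but it still needs a dual characterization, applied to both $E_F$ and $B_F$, and both sign arguments.

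The proof given here removes these steps by using the hypotheses before any functional is chosen. If the cone $K=\operatorname{cl}\operatorname{cone}E_F$ contained $(0,-1)$, it would be the cylinder $(\operatorname{cl}\operatorname{cone}B_F)\times\mathbb R$. By (b) this cylinder is a linear subspace, whereas (c) says that $K$ is not. Hence $(0,-1)$ can be separated from $K$, and the separating functional gives a dual solution.

The ingredients have known antecedents. Separating a point that lies directly below an epigraph is the usual way of obtaining a nonvertical hyperplane. A criterion for strong Lagrange duality equivalent to $(0,-1)\notin K$ is due to Flores-Bazán and Mastroeni [6]. The cylinder step is a conic form of the fact that a lower semicontinuous improper convex function has no finite values [7, Corollary 7.2.1]. Our contribution is the use of this step to pass directly from (b) and (c) to the criterion. The works [6] and [10] are described from memory, and we have not been able to compare their proofs with ours line by line. In particular, we claim no priority for the fact that (a) is redundant.

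Section 2 fixes the notation and contains the geometric argument. Section 3 deduces the Fenchel duality theorem and its variants, and section 4 treats Lagrange duality. The complete proof of the main theorem consists of Lemma 2.3 and the proof of Theorem 3.1.

## 2. Preliminary notions and results

Throughout, $X$ and $Y$ are real separated locally convex spaces with topological duals $X^*$ and $Y^*$. For $f:X\to\mathbb R\cup\{+\infty\}$ we write

$$\operatorname{dom}(f)=\{x:f(x)<+\infty\},\qquad f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\},$$

$$\operatorname{epi}(f)=\{(x,r):r\ge f(x)\},\qquad \widehat{\operatorname{epi}}(f)=\{(x,r):r\le -f(x)\}.$$

The function $f$ is *proper* if $\operatorname{dom}(f)\ne\emptyset$. The convex hull and the closure of a set $U$ are $\operatorname{co}U$ and $\operatorname{cl}U$, and $\operatorname{cone}U=\bigcup_{t\ge0}tU$. The function $\delta_U$ equals $0$ on $U$ and $+\infty$ elsewhere.

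**Definition 2.1** (see [1], [3]). *The* quasi-relative interior *and the* quasi interior *of a convex set $U\subseteq Y$ are*

$$\operatorname{qri}U=\{y\in U:\operatorname{cl}\operatorname{cone}(U-y)\text{ is a linear subspace}\},$$

$$\operatorname{qi}U=\{y\in U:\operatorname{cl}\operatorname{cone}(U-y)=Y\}.$$

If $U$ is nonempty and convex, then $\operatorname{cone}U$ is a convex cone and $U\subseteq\operatorname{co}(U\cup\{0\})\subseteq\operatorname{cone}U$. The sets $U$ and $\operatorname{co}(U\cup\{0\})$ therefore generate the same cone, so that

$$0\in\operatorname{qri}\operatorname{co}(U\cup\{0\})\iff\operatorname{cl}\operatorname{cone}U\text{ is a linear subspace}.\tag{1}$$

The only result we import is the Hahn–Banach separation theorem, in the following form.

**Theorem 2.2** (see [8, Theorem 3.4(b)]). *If $K$ is a nonempty closed convex cone in a locally convex space and $p\notin K$, then there is a continuous linear functional $\ell$ with $\ell\ge0$ on $K$ and $\ell(p)=-1$.*

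Indeed, strict separation gives $\ell(p)<\inf\ell(K)$. This infimum is $0$ because $K$ is a cone, and one rescales $\ell$.

We call a set $E\subseteq Y\times\mathbb R$ *upward closed* if $(y,r)\in E$ and $s\ge r$ imply $(y,s)\in E$.

**Lemma 2.3.** *Let $E\subseteq Y\times\mathbb R$ be convex and upward closed, and let $B$ be its projection onto $Y$. If $0\in\operatorname{qri}B$ and $(0,0)\notin\operatorname{qri}\operatorname{co}(E\cup\{(0,0)\})$, then there is $y^*\in Y^*$ such that*

$$\langle y^*,y\rangle+r\ge0\quad\forall (y,r)\in E.$$

*Proof.* By (1), the closed convex cone $K=\operatorname{cl}\operatorname{cone}E$ is not a linear subspace.

Suppose that $(0,-1)\in K$. Since $E$ is upward closed, every point of $B\times\mathbb R$ is a point of $E$ plus a nonnegative multiple of $(0,-1)$. Hence $E\subseteq B\times\mathbb R\subseteq K$. Taking closed conic hulls and using $0\in B$, we get

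$$K=\operatorname{cl}\operatorname{cone}(B\times\mathbb R)=(\operatorname{cl}\operatorname{cone}B)\times\mathbb R.$$

This is a linear subspace because $0\in\operatorname{qri}B$, a contradiction.

Thus $(0,-1)\notin K$, and Theorem 2.2 gives a continuous linear functional $\ell$ with $\ell\ge0$ on $K$ and $\ell(0,1)=1$. Take $y^*=\ell(\cdot,0)$. ∎

The next lemma is [3, Lemma 2.6]. It is not needed for the main theorem and serves only for the Slater-type variants. The proof follows observations in [9].

**Lemma 2.4.** *Let $U,V\subseteq Y$ be convex, with $V\cap\operatorname{qri}U\ne\emptyset$ and $0\in\operatorname{qi}(U-U)$. Then $0\in\operatorname{qi}(V-U)$.*

*Proof.* Let $y\in V\cap\operatorname{qri}U$. The closed subspace $L=\operatorname{cl}\operatorname{cone}(U-y)$ contains $(U-y)-(U-y)=U-U$, so $L=Y$. From $0\in y-U\subseteq V-U$ we obtain $\operatorname{cl}\operatorname{cone}(V-U)\supseteq-L=Y$. ∎

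## 3. Fenchel duality

Let $f,g:X\to\mathbb R\cup\{+\infty\}$ be proper convex functions with $\operatorname{dom}(f)\cap\operatorname{dom}(g)\ne\emptyset$. Consider the problems

$$(P_F)\quad\inf_{x\in X}\{f(x)+g(x)\},\qquad\qquad(D_F)\quad\sup_{x^*\in X^*}\{-f^*(-x^*)-g^*(x^*)\},$$

with optimal values $v(P_F)$ and $v(D_F)$. The definition of the conjugate gives weak duality, $v(D_F)\le v(P_F)$. If $v(P_F)=-\infty$, then every $x^*$ solves $(D_F)$ and there is nothing to prove. As in [3], we therefore assume that $v:=v(P_F)$ is finite.

The set $E_F=\operatorname{epi}(f)-\widehat{\operatorname{epi}}(g-v)$ is convex, being a difference of convex sets. Explicitly,

$$E_F=\{(x-y,\ f(x)+g(y)-v+\varepsilon):x\in\operatorname{dom}(f),\ y\in\operatorname{dom}(g),\ \varepsilon\ge0\}.$$

So $E_F$ is upward closed, and its projection onto $X$ is $B_F=\operatorname{dom}(f)-\operatorname{dom}(g)$.

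The following statement is [3, Theorem 3.5] with hypothesis (a) omitted.

**Theorem 3.1.** *Suppose that $0\in\operatorname{qri}B_F$ and $(0,0)\notin\operatorname{qri}\operatorname{co}(E_F\cup\{(0,0)\})$. Then $v(P_F)=v(D_F)$, and $(D_F)$ has an optimal solution.*

*Proof.* Lemma 2.3 gives $x^*\in X^*$ such that

$$[f(x)+\langle x^*,x\rangle]+[g(y)-\langle x^*,y\rangle]\ge v\quad\forall x\in\operatorname{dom}(f)\ \ \forall y\in\operatorname{dom}(g).$$

Taking the infimum over $x$ and $y$ yields $-f^*(-x^*)-g^*(x^*)\ge v$. By weak duality, equality holds and $x^*$ solves $(D_F)$. ∎

Theorems 3.8 and 3.10 of [3] follow at once.

**Corollary 3.2.** *Suppose that $(0,0)\notin\operatorname{qri}\operatorname{co}(E_F\cup\{(0,0)\})$ and that one of the following holds:*

(i) $0\in\operatorname{qi}B_F$;

(ii) $\operatorname{dom}(f)\cap\operatorname{qri}\operatorname{dom}(g)\ne\emptyset$ *and* $0\in\operatorname{qi}(\operatorname{dom}(g)-\operatorname{dom}(g))$.

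*Then $v(P_F)=v(D_F)$, and $(D_F)$ has an optimal solution.*

*Proof.* By Lemma 2.4, (ii) implies (i). Since $\operatorname{qi}B_F\subseteq\operatorname{qri}B_F$, Theorem 3.1 applies. ∎

*Remark* 3.3. (i) If $(P_F)$ has an optimal solution, then $(0,0)\in E_F$, and (c) reads $(0,0)\notin\operatorname{qri}E_F$. This gives Corollaries 3.6, 3.9, and 3.11 of [3].

(ii) Condition (c) is also necessary for strong duality (compare [2, Proposition 11]). If $x^*$ has dual value $v$, then $\langle x^*,z\rangle+r\ge0$ for all $(z,r)\in K=\operatorname{cl}\operatorname{cone}E_F$, so $(0,-1)\notin K$. On the other hand, $(0,1)\in K$, because $0\in B_F$ and $E_F$ is upward closed. Thus $K$ is not a linear subspace.

(iii) Conditions (b) and (c) do not imply (a), as $X=\mathbb R$ and $f=g=\delta_{\{0\}}$ show.

The next example shows that some form of the Hahn–Banach theorem must enter every proof of the theorem, even when (a) is assumed.

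*Example* 3.4. Let $X$ be a normed space, $M$ a linear subspace, and $\varphi$ a linear functional on $M$ of norm at most $1$. Take $f=\|\cdot\|$, and let $g=-\varphi$ on $M$ and $g=+\infty$ elsewhere. Then $v=0$ and $B_F=X$, so (a) and (b) hold.

Every $(z,r)\in E_F$ satisfies $r\ge-\|z\|$, and this inequality persists on $\operatorname{cl}\operatorname{cone}E_F$. That cone therefore contains $(0,1)$ but not $(0,-1)$, so (c) holds. For a dual solution $x^*$ both $f^*(-x^*)$ and $g^*(x^*)$ are finite. This means that $\|x^*\|\le1$ and that $-x^*$ extends $\varphi$.

We turn to composite problems. Let $A:X\to Y$ be linear and continuous, with adjoint $A^*$. Let $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ be proper and convex, and consider

$$(P_A)\quad\inf_{x\in X}\{f(x)+g(Ax)\},\qquad\qquad(D_A)\quad\sup_{y^*\in Y^*}\{-f^*(-A^*y^*)-g^*(y^*)\}.$$

Assume that $v(P_A)$ is finite, and put

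$$B_A=A(\operatorname{dom}(f))-\operatorname{dom}(g),\qquad E_A=(A\times\operatorname{id}_{\mathbb R})(\operatorname{epi}(f))-\widehat{\operatorname{epi}}(g-v(P_A)).$$

**Theorem 3.5.** *Suppose that $0\in\operatorname{qri}B_A$ and $(0,0)\notin\operatorname{qri}\operatorname{co}(E_A\cup\{(0,0)\})$. Then $v(P_A)=v(D_A)$, and $(D_A)$ has an optimal solution.*

*Proof.* The set $E_A$ is convex and upward closed, and its projection onto $Y$ is $B_A$. Lemma 2.3 gives $y^*\in Y^*$ such that

$$[f(x)+\langle A^*y^*,x\rangle]+[g(y)-\langle y^*,y\rangle]\ge v(P_A)\quad\forall x\in\operatorname{dom}(f)\ \ \forall y\in\operatorname{dom}(g).$$

Hence $-f^*(-A^*y^*)-g^*(y^*)\ge v(P_A)$, and weak duality completes the proof. ∎

This contains Theorems 3.14 and 3.16 of [3]. Theorem 3.18 of [3] follows by applying Lemma 2.4 with $U=\operatorname{dom}(g)$ and $V=A(\operatorname{dom}(f))$.

## 4. Lagrange duality

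Lemma 2.3 also applies directly to problems with cone constraints, without a reduction to Fenchel duality. Let $S$ be a nonempty set and $C\subseteq Y$ a convex cone containing $0$, with dual cone $C^*=\{\lambda\in Y^*:\langle\lambda,c\rangle\ge0\ \forall c\in C\}$. Let $f:S\to\mathbb R$ and $g:S\to Y$ be such that $(f,g)$ is convexlike, meaning that $(f,g)(S)+\mathbb R_+\times C$ is convex. Consider

$$(P_L)\quad\inf_{x\in S,\ g(x)\in-C}f(x),\qquad\qquad(D_L)\quad\sup_{\lambda\in C^*}\inf_{x\in S}\{f(x)+\langle\lambda,g(x)\rangle\}.$$

Assume that $v(P_L)$ is finite, and put

$$E_L=\{(g(x)+c,\ f(x)-v(P_L)+\varepsilon):x\in S,\ c\in C,\ \varepsilon\ge0\}.$$

Up to the order of the coordinates, this is the set $\mathcal E_{v(P_L)}$ of [3].

**Theorem 4.1.** *Suppose that $0\in\operatorname{qri}(g(S)+C)$ and $(0,0)\notin\operatorname{qri}\operatorname{co}(E_L\cup\{(0,0)\})$. Then $v(P_L)=v(D_L)$, and $(D_L)$ has an optimal solution.*

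*Proof.* The set $E_L$ is convex and upward closed, and its projection onto $Y$ is $g(S)+C$. Lemma 2.3 gives $\lambda\in Y^*$ such that

$$f(x)+\langle\lambda,g(x)\rangle+\langle\lambda,c\rangle\ge v(P_L)\quad\forall x\in S\ \ \forall c\in C.$$

Thus $\lambda$ is bounded below on the cone $C$, so $\lambda\in C^*$. Taking $c=0$ shows that the dual value of $\lambda$ is at least $v(P_L)$. Weak duality completes the proof. ∎

This contains Theorems 4.2 and 4.4 of [3]. The last statement is [3, Theorem 4.6].

**Corollary 4.2.** *Suppose that $\operatorname{cl}(C-C)=Y$, that $g(\bar x)\in-\operatorname{qri}C$ for some $\bar x\in S$, and that $(0,0)\notin\operatorname{qri}\operatorname{co}(E_L\cup\{(0,0)\})$. Then $v(P_L)=v(D_L)$, and $(D_L)$ has an optimal solution.*

*Proof.* Lemma 2.4 with $U=-C$ and $V=g(S)+C$ gives $0\in\operatorname{qi}(g(S)+C)$, since $C+C=C$. Now apply Theorem 4.1. ∎
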